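# HETEROGENEITY COMPOUNDS DROPOUT: THE NUMBER OF CELLS NEEDED TO RECOVER CELL-TYPE-SPECIFIC GENE NETWORKS

Claude

*Autonomous unpublished manuscript*

Gene networks can be learned from single-cell data by fitting a mixture of Gaussian graphical models with probit dropout. This model is identifiable, but identifiability does not say how many cells are needed. We bound the minimax number of cells for recovering the networks of at most $K$ cell types, with $K$ fixed and maximum degree $d$. We assume that cell-type proportions, edge strengths, variances and dropout slopes are bounded away from zero and that genewise parameters are bounded. Condition numbers are unrestricted. Up to factors polynomial in $d$ and logarithmic in the number of genes, the number of cells lies between $e^{t\alpha d}$ and $e^{t\beta d}$. Here $t=1+\lfloor\log_2K\rfloor$, and $\alpha\le\beta\le2\alpha$ are explicit functions of the least favorable dropout curve. The exponent $t\alpha$ is exact for $K=2$, and for larger powers of two under an explicit condition on that curve. It is strictly exceeded when $K$ is not a power of two. In comparison, the exponent is $\alpha$ with known cell labels and zero without dropout. The hardest precision matrices are nearly singular, and we also give bounds under eigenvalue constraints.

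*Key words and phrases.* Gaussian graphical models, mixture models, minimax lower bound, nonignorable dropout, sample complexity.

## 1. Introduction

The dependence among genes differs from one cell type to another, and single-cell sequencing makes it possible to study these differences. Two features of the data stand in the way: the type of each cell is unknown, and weakly expressed genes are often recorded as zeros. Wu and Luo (2022) handled both features in one model, BLGGM, in which a mixture of Gaussian graphical models (GGM) is observed through a probit dropout mechanism. Building on Miao, Ding and Geng (2016), they proved that the model is identifiable. They also found in simulations that network recovery deteriorates as zeros become more frequent. We ask how far their theorem can be strengthened toward a finite-sample guarantee, for any estimator.

For complete data from one population, network recovery is well understood. With $G$ genes, maximum degree $d$ and edge strengths bounded below, $O(d\log G)$ samples suffice, whatever the condition number of the precision matrix (Misra, Vuffray and Lokhov (2020)). Lower bounds were given by Wang, Wainwright and Ramchandran (2010).

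When the data are complete but heterogeneous, Hao et al. (2018) obtained error bounds for a penalized algorithm from a suitable starting point. Liu and Moitra (2021) and Bakshi et al. (2022) proved quantitative identifiability for mixtures of a fixed number of Gaussians. In these last results, heterogeneity has a polynomial cost.

When entries are missing but the population is homogeneous, guarantees rest on pairwise observations together with spectral conditions. Examples are Loh and Wainwright (2012), Zheng and Allen (2024) and, for a known self-censoring mechanism, Bhattacharyya et al. (2025). Verchand et al. (2026) studied the limits of estimation when part of the missingness is arbitrary. Even (2026) treated mixtures with entries missing completely at random, but with identity covariances and hence no networks. We know of no minimax result for network recovery when heterogeneity and dropout occur together.

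We show that their costs compound: unknown cell types raise the cost of dropout to a power. Under the boundedness conditions of Section 2.1, with $K$ fixed and no bound on condition numbers, we make four contributions. (1) We construct networks that require $e^{(1+\lfloor\log_2K\rfloor)\alpha d}$ cells, up to polynomial factors, where $e^{\alpha d}$ is the cost with known labels. (2) We prove an upper bound for unknown dropout coefficients, with no separation of the cell-type means. It matches this exponent for $K=2$, and for larger powers of two under condition (4) below. (3) For every $K$ that is not a power of two, we show that a spare cell type strictly increases the exponent. (4) We strengthen identifiability of the dropout coefficients to a Lipschitz bound, which holds however much the cell types overlap.

## 2. Model and main result

### 2.1. *Heterogeneity and dropout*

In the model of Wu and Luo (2022), cells are independent, and the latent log-expression vector $\theta\in\mathbb R^G$ of a cell has density

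$$f=\sum_k\pi_k\,\mathrm N(\mu_k,\Omega_k^{-1}).$$

Given $\theta$, genes are detected independently, gene $g$ with probability

$$s_g(\theta_g)=\Phi(-\lambda_{g0}-\lambda_{g1}\theta_g).$$

We observe $X_g=e^{\theta_g}$ if gene $g$ is detected and $X_g=0$ otherwise. The network of type $k$ is the off-diagonal support of $\Omega_k$. Write $\sigma_{gk}^2=(\Omega_k^{-1})_{gg}$.

Fix $K\ge1$, $a\in\mathbb R$, $b>0$ and $B\ge\max\{8,2K,|a|,b,1/b\}$. Let $\Psi$ be the set of parameters $\psi$ that satisfy the following conditions.

- **(C1)** There are at most $K$ types, and each $\pi_k\ge1/B$.
- **(C2)** Each network has maximum degree at most $d$, and each edge has absolute partial correlation at least $1/B$.
- **(C3)** $|\mu_{gk}|\le B$, $\;1/B\le\sigma_{gk}^2\le B$, $\;|\lambda_{g0}|\le B$ and $-B\le\lambda_{g1}\le-1/B$.
- **(C4)** $-\lambda_{g0}-\lambda_{g1}\mu_{gk}\ge a$ and $|\lambda_{g1}|\sigma_{gk}\le b$.

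By (C4), the least favorable detection curve on the standardized scale is $s(z)=\Phi(a+bz)$. Let $n^*$ be the smallest number of cells for which some estimator returns the set of networks with probability at least $3/4$, for every $\psi\in\Psi$.

Throughout, $D=d+1$, $Z\sim\mathrm N(0,1)$ and TV denotes total variation distance. The letters $c$ and $C$ denote positive constants that depend only on $(K,a,b,B)$.

### 2.2. *The cost of one gene*

For a positive function $h$, put $q(h)=\inf_{u\in\mathbb R}\mathbb E[e^{uZ}h(Z)]$. Define

$$\alpha=-\log q(s)=-\log\min_u e^{u^2/2}\,\Phi\Big(\frac{a+bu}{\sqrt{1+b^2}}\Big),\qquad \beta=-2\log q(\sqrt s).\tag{1}$$

These constants satisfy

$$-\log\Phi(a)\le\alpha\le\beta\le-\mathbb E\log s(Z)\le-\log\Phi(a)+\frac{b^2}{2},\qquad \beta\le2\alpha.\tag{2}$$

The first inequality follows by bounding the concave function $\log s$ by its tangent at zero. The next two are Jensen's inequality, the fourth uses $(\log\Phi)''\ge-1$, and the last uses $\sqrt s\ge s$.

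### 2.3. *The number of cells*

Let $t=\lfloor\log_2K\rfloor+1$ and $r=\lceil\log_2K\rceil$. Thus $r=t-1$ if $K$ is a power of two, and $r=t$ otherwise.

**THEOREM 2.1.** *There is a constant $\gamma>\alpha$, depending only on $(a,b)$, such that for all $d\ge3$ and $G\ge tD$,*

$$d^{-C}\exp\big(d\max\{t\alpha,r\gamma\}\big)\;\le\;n^*\;\le\;d^{C}\exp\big(d\max\{t\alpha,r\beta\}\big)\log G.\tag{3}$$

Sections 3 and 4 prove the lower and upper bounds. Their lemmas are proved in the Supplementary Material below. The following corollary is immediate from (2) and (3).

**COROLLARY 2.2.** *Let $d\to\infty$ with $G\ge tD$ and $\log G=e^{o(d)}$. If $K=2^r$ and*

$$r\beta\le(r+1)\alpha,\tag{4}$$

*then $d^{-1}\log n^*\to(1+\log_2K)\alpha$. Condition (4) always holds for $K\le2$, and it holds whenever $rb^2/2\le-\log\Phi(a)$. If $K$ is not a power of two, then $\liminf d^{-1}\log n^*>t\alpha$.*

For every $K$, the ratio of the two exponents in (3) tends to one as $b\to0$ or as $a\to-\infty$. In the second limit, let $p=\mathbb Es(Z)$ be the proportion of nonzero entries. By (2), both exponents are then asymptotic to

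$$(1+\lfloor\log_2K\rfloor)\cdot(1+b^2)\cdot d\cdot\log(1/p).$$

Heterogeneity, nonignorability, degree and zero inflation each contribute one factor.

### 2.4. *Three benchmarks*

**PROPOSITION 2.3.** *Let $d\ge3$ and $G\ge tD$.*

1. *If $\theta$ is observed without dropout, $d^C\log G$ cells suffice.*
2. *If there is dropout but the cell labels are known, $d^Ce^{\alpha d}\log G$ cells suffice.*
3. *If $\Psi$ is restricted to precision matrices with eigenvalues in $[1/\Lambda,\Lambda]$, where $\Lambda\ge3D$, the minimax number of cells lies between $d^{-C}\min\{e^{\alpha d},\Lambda\}^t$ and $(d\Lambda)^C\log G$.*

The exponent in part 2 is optimal, by Theorem 2.1 with $K=1$.

## 3. Hard networks

### 3.1. *Two modules*

Define $x\in\mathbb R^D$ by $x_1=-1$ and $x_D=1$, with $x_2,\dots,x_{D-1}$ equally spaced from $-1/2$ to $1/2$. Then $x\perp\mathbf 1$ and $2\le|x|^2\le D$. For $T\ge2$, consider the precision matrices

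$$M_0=I+T\big(\mathbf 1\mathbf 1^\top+\tfrac12xx^\top\big),\qquad M_1=I+T\big(\mathbf 1\mathbf 1^\top+xx^\top\big).$$

The network of $M_0$ is complete, and that of $M_1$ lacks exactly the edge $\{1,D\}$. Nonzero off-diagonal entries are at least $T/2$ and diagonal entries are at most $1+2T$. Every edge therefore has absolute partial correlation at least $1/5$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and $x$. Since $I-\Pi\preceq M_i^{-1}\preceq I$, all variances lie in $[1/4,1]$. We set all means to zero and take $(\lambda_{g0},\lambda_{g1})=(-a,-b)$, so (C2)–(C4) hold.

Let $Q_i$ be the observed law of a module with precision matrix $M_i$. Let $E$ be the event that at most one of its genes drops out.

**LEMMA 3.1.** *We have $\int_{E^c}|Q_0-Q_1|\le CD^5/T$ and $Q_i(E)\le CD^2e^{-\alpha D}+CD/T$.*

For large $T$, the missing edge is thus visible only in cells where almost the whole module is detected. A related obstruction arises in subspace clustering with missing entries (Pimentel-Alarcón and Nowak (2016)). Here such cells are especially rare, because the expression levels sum to nearly zero and cannot all be high.

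### 3.2. *Parity mixtures*

We now force many modules to be detected in the same cell. The parity device is familiar from population recovery; see Wigderson and Yehudayoff (2016).

For $\iota\in\{0,1\}^t$, define a cell type with precision matrix $\operatorname{diag}(M_{\iota_1},\dots,M_{\iota_t},I)$. The genes in the last block carry no information, so we omit them. Let $P_{\rm even}$ and $P_{\rm odd}$ be the observed laws of the uniform mixtures over $\iota$ of even and odd parity. Each has $2^{t-1}\le K$ types, and they have no network in common. Expanding the product gives

$$P_{\rm even}-P_{\rm odd}=2^{1-t}(Q_0-Q_1)^{\otimes t}.$$

Hence

$$\mathrm{TV}(P_{\rm even},P_{\rm odd})=\mathrm{TV}(Q_0,Q_1)^t\le\big(CD^2e^{-\alpha D}+CD^5/T\big)^t.\tag{5}$$

Success with probability $3/4$ under both laws requires $n\,\mathrm{TV}(P_{\rm even},P_{\rm odd})\ge1/2$. Letting $T\to\infty$ gives $n^*\ge d^{-C}e^{t\alpha d}$.

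### 3.3. *A decoy cell type*

Cells in which a whole module is detected have unusually small dispersion. An extra cell type with smaller variance can therefore outnumber the informative cells.

Let $K\ge2$ and $\omega\in(0,1)$. Let $R$ be the observed law of a module with precision matrix $(1+\omega)M_0$. Form the parity mixtures on $r$ modules and put

$$P_+=\tfrac12(P_{\rm even}+R^{\otimes r}),\qquad P_-=\tfrac12(P_{\rm odd}+R^{\otimes r}).$$

These models have $2^{r-1}+1\le K$ types, belong to $\Psi$ and have different sets of networks. Their squared Hellinger distance $H^2=\int(\sqrt{P_+}-\sqrt{P_-})^2$ satisfies

$$H^2\le\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int_{(E^r)^c}|P_+-P_-|+\Big(\int_E\frac{Q_0^2+Q_1^2}{R}\Big)^r.$$

By Lemma 3.1, the first term on the right vanishes as $T\to\infty$.

Let $\phi_i$ and $\phi_R$ be the latent densities behind $Q_i$ and $R$. The Cauchy–Schwarz inequality in the unobserved coordinates gives

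$$\int_E\frac{Q_i^2}{R}\le\int\frac{\phi_i^2}{\phi_R}\,\mathbb P(E\mid\theta)\,d\theta.$$

Put $\tau=1/(1-\omega)$. Since $M_0\preceq M_i$ and $\det M_i\le2\det M_0$,

$$\phi_i^2/\phi_R\le\sqrt2\,(1-\omega^2)^{-D/2}\,\mathrm N(\theta;0,\tau M_i^{-1}).$$

We apply Lemma 3.1 with $b\sqrt\tau$ in place of $b$ and obtain

$$\limsup_{T\to\infty}H^2\le(CD^2e^{-\gamma D})^r,\qquad e^{-\gamma}:=(1-\omega^2)^{-1/2}\,q\big(s(\sqrt\tau\,\cdot)\big).$$

The TV distance between the two $n$-sample laws is at most $\sqrt{nH^2}$, so $n^*\ge d^{-C}e^{r\gamma d}$.

It remains to choose $\omega$ so that $\gamma>\alpha$. Let $u$ attain $q(s)$. The law $\nu$ with density proportional to $e^{uz}s(z)e^{-z^2/2}$ then has mean zero. Therefore

$$\frac{d}{dy}\log\mathbb E[e^{uZ}s(yZ)]\Big|_{y=1}=\operatorname{Cov}_\nu\big(z,(\log s)'(z)\big)<0,$$

because $(\log s)'$ is strictly decreasing. It follows that $\gamma\ge\alpha+c\omega-O(\omega^2)$, and a small fixed $\omega$ will do. This proves the lower bound in (3).

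## 4. Minimum distance inference

### 4.1. *The estimator*

For a gene set $S$, let $f_S$ be the marginal of $f$ and put $w_S=\prod_{g\in S}s_g(\theta_g)$. Cells in which all of $S$ is detected have subdensity $f_Sw_S$.

Let $\mathcal A$ be the class of events of the form "all genes in $S$ are detected and $\theta_S\in A$." Here $|S|\le tD$ and $A=\{\sum_{j\le2K}c_je^{h_j}>0\}$, with real $c_j$ and polynomials $h_j$ of degree at most two. For $|S|=1$, these sets include all open intervals. Define

$$\mathcal D(P,P')=\sup_{F\in\mathcal A}\big|\sqrt{P(F)}-\sqrt{P'(F)}\big|.$$

Let $P_n$ be the empirical law. Choose $\hat\psi$ from a countable dense subset of $\Psi$ to minimize $\mathcal D(P_n,P_\psi)$ within $1/n$, and report its networks.

### 4.2. *Four lemmas*

The first lemma shows that no correlation structure makes joint detection exponentially rarer than in Section 3.1.

**LEMMA 4.1.** *Let $N$ be the density on $S$ of a cell type of $\psi\in\Psi$. Then $\int Nw_S\ge e^{-\alpha|S|}$ and $(\int N\sqrt{w_S})^2\ge e^{-\beta|S|}$.*

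The second limits cancellation among Gaussians within the rare cells where $S$ is detected. Consider nondegenerate Gaussian densities $N_1,\dots,N_J$ on $\mathbb R^S$, with $J\le2K$, and weights $c_j\in[-1,1]$. Given a constant $C_0>1$, call an index $i$ *$\delta$-exposed* if both of the following hold:

- Each $j$ is either *near*, meaning $\mathrm{TV}(N_i,N_j)\le\delta^{C_0}$, or *far*, meaning $\mathrm{TV}(N_i,N_j)\ge\delta$.
- The near indices satisfy $|\sum_{j\text{ near}}c_j|\ge\delta$.

**LEMMA 4.2.** *The constant $C_0=C_0(K,B)$ can be chosen so that the following holds. Suppose that $i$ is $\delta$-exposed, with $0<\delta\le1/(2|S|)$, and that $N_i$ and $w_S$ obey (C3). Then, for $\rho\in\{0,1/2,1\}$,*

$$\int\Big|\sum_jc_jN_j\Big|\,w_S^\rho\ge\delta^{C_0}\int N_i\,w_S^\rho.$$

The third finds a small gene set on which two models differ.

**LEMMA 4.3.** *Let $\psi,\psi'\in\Psi$ have different sets of networks. Write $f-f'=\sum_jc_jN_j$ by listing the cell types of both. There are a nonempty set $S$ and $\delta\in[d^{-C},1/(2|S|)]$ such that, for the marginals on $S$, either*

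*(i) $|S|\le rD$ and some index is $\delta$-exposed, or*

*(ii) $|S|\le tD$ and every index is $\delta$-exposed.*

The last lemma controls the unknown coefficients $\lambda_g=(\lambda_{g0},\lambda_{g1})$. We need a Lipschitz bound, since a Hölder bound would change the exponent.

**LEMMA 4.4.** *For $\psi,\psi'\in\Psi$ and every gene $g$,*

$$|\lambda_g-\lambda_g'|\le C\sup_{0\le y\le1}\Big|\int_0^y(f_gs_g-f_g's_g')\Big|.$$

### 4.3. *Graph structure recovery*

Let $\psi,\psi'\in\Psi$ have different sets of networks. Put $\xi=\max\{t\alpha,r\beta\}$ and $\varepsilon=\mathcal D(P_\psi,P_{\psi'})$. We first show that

$$\varepsilon^2\ge d^{-C}e^{-\xi d}.\tag{6}$$

Take $S$ from Lemma 4.3. In case (i), we may assume by symmetry that the exposed type belongs to $\psi$. Let $w$ and $w'$ be the functions $w_S$ under $\psi$ and $\psi'$, and set

$$\chi=\int\frac{(f_S-f_S')^2}{f_S+f_S'}\,w.$$

In case (i), the Cauchy–Schwarz inequality and Lemmas 4.1 and 4.2 give

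$$\chi\ge\frac12\Big(\int|f_S-f_S'|\sqrt w\Big)^2\ge d^{-C}e^{-r\beta d}.$$

In case (ii), apply Lemma 4.2 to the index $i$ that maximizes $\int N_{i,S}w$. By Lemma 4.1 for any type of $\psi$, this maximum is at least $e^{-\alpha|S|}$. Hence

$$\chi\ge\frac{\big(\int|f_S-f_S'|w\big)^2}{\int(f_S+f_S')w}\ge\frac{\delta^{2C_0}}2\int N_{i,S}w\ge d^{-C}e^{-t\alpha d}.$$

Next we bound $\chi$ in terms of $\varepsilon$. Lemma 4.4 gives $|\lambda_g-\lambda'_g|\le C\varepsilon$ for all $g$. Since $\sqrt\Phi$ is Lipschitz,

$$|\sqrt w-\sqrt{w'}|\le C\varepsilon\sum_{g\in S}(1+|\theta_g|).$$

By the triangle inequality in $L^2(f_S')$, every set $A$ of Section 4.1 therefore satisfies

$$\Big|\Big(\int_Af_Sw\Big)^{1/2}-\Big(\int_Af_S'w\Big)^{1/2}\Big|\le\varepsilon':=CD\varepsilon.$$

We now use a thresholding argument, as in Pensia, Jog and Loh (2024). Let $h=(f_S-f'_S)/(f_S+f'_S)$, and let $m$ be the measure with density $(f_S+f_S')w$. The sets $\{h>y\}$ and $\{h<-y\}$ have the required form. On each, the squared left side of the last display is at least $y^2m(A)/2$. Thus $m(|h|>y)\le\min\{2,4\varepsilon'^2/y^2\}$, and for $\varepsilon'\le1$,

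$$\chi=\int_0^12y\,m(|h|>y)\,dy\le2\varepsilon'^2+8\varepsilon'^2\log(1/\varepsilon').$$

Comparing this with the lower bounds on $\chi$ proves (6). If $\varepsilon'>1$, (6) is immediate.

Finally, we control the sampling error. A class of sets computed from $k$ real parameters by $l$ arithmetic operations, comparisons and exponentials has VC dimension polynomial in $k$ and $l$ (Anthony and Bartlett (1999), Theorem 8.14). For fixed $S$, our class thus has VC dimension at most $d^C$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) then give

$$\mathbb P\big(\mathcal D(P_n,P_\psi)>y\big)\le8(G+1)^{tD}(2n+1)^{d^C}e^{-ny^2/4}.$$

Also $\mathcal D(P_{\hat\psi},P_\psi)\le2\mathcal D(P_n,P_\psi)+1/n$. By (6), the networks of $\hat\psi$ are correct with probability at least $3/4$ once $n\ge d^Ce^{\xi d}\log G$. This completes the proof of Theorem 2.1. Enlarging $C$ gives any other fixed confidence level.

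### 4.4. *The benchmarks*

For part 1 of Proposition 2.3, repeat Section 4.3 with $w=w'=1$. For part 2, each type supplies at least $n/(2B)$ cells with high probability. Apply the case $K=1$ to each type separately.

For the lower bound in part 3, take $T=(\Lambda-1)/D$ in (5). For the upper bound, use the identity $\Omega-\Omega'=\Omega(\Omega'^{-1}-\Omega^{-1})\Omega'$. It shows that two types with different networks differ by at least $(d\Lambda)^{-C}$ in some covariance entry. By (S1) below, some marginal on at most two genes then differs by $(d\Lambda)^{-C}$ in TV. Use these marginals as the blocks in Section S4. This gives $|S|\le2t$ and $\delta\ge(d\Lambda)^{-C}$, and the rest of the proof is unchanged.

## 5. Numerical illustration

Take $(a,b)=(0,1)$, so that half the entries are zero. This is the dropout slope around which Wu and Luo (2022) simulated their data. Choosing $u=-0.9$ in (1) gives $\alpha>0.93$. Since $\Phi(Z)$ is uniform, (2) gives $\beta\le1$. The exponent thus lies between $0.93t$ and $t$ for every $K$, and (4) holds for all powers of two up to $2^{13}$. With four cell types, the required number of cells grows asymptotically by a factor above 16 per unit of degree. With known labels, the factor is below 2.72.

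The obstruction also occurs at realistic dimensions. The retina analysis of Wu and Luo (2022) has 4697 cells, 34 genes, four types and an estimated degree of 12 for one gene. Apply Section 3.2 with $K=4$, three modules of 11 genes and $a=0$. As $b\to0$ and $T\to\infty$, we have $Q_i(E)\to12/2048$. The TV distance in (5) then falls below $2.1\times10^{-7}$. Telling the two sets of networks apart takes more than two million cells, and with 4697 cells every test has worst-case error above $0.499$. This is a statement about uniform guarantees, and it does not imply that the published retina networks are wrong.

## 6. Discussion

Identifiability of BLGGM cannot be upgraded to a guarantee over $\Psi$ that is polynomial in the degree. Under (4), when $K$ is a power of two, the exact exponent is $1+\log_2K$ times the exponent with known labels. Cell labels obtained from an independent assay can therefore be worth an exponential factor in sample size.

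The results have several limitations. The hardest precision matrices are nearly singular, and part 3 of Proposition 2.3 shows that an exponential lower bound requires this. Our estimator is not computationally efficient, and the constant $C$ in the upper bound is not explicit. When $K$ is not a power of two, or when (4) fails, we bracket the exponent but do not determine it.

## SUPPLEMENTARY MATERIAL

We use the following bound of Devroye, Mehrabian and Reddad (2018, Theorem 1.3):

$$\mathrm{TV}\big(\mathrm N(0,1),\mathrm N(\mu,\sigma^2)\big)\ge\tfrac1{200}\min\{1,\max(|\mu|,|\sigma^2-1|)\}.\tag{S1}$$

### S1. *Proof of Lemma 3.1*

Put $e=x/|x|$. Then $M_0^{-1}=M_1^{-1}+\epsilon ee^\top$ with $0\le\epsilon\le1/T$. Fix a function $\varphi$ of the observed module with $|\varphi|\le1$ and $\varphi=0$ on $E$. For $\theta\sim\mathrm N(0,M_1^{-1})$, let $\Xi(y)$ be the mean of $\varphi$ when the latent vector is $\theta+ye$. Split $\Xi=\sum_{j<l}\Xi_{jl}$ according to the first two genes $j,l$ that drop out.

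Let $v$ be supported on $\{j,l\}$, with $v_j=-v_l=|x|/(x_j-x_l)$. Then $v'=e-v$ is orthogonal to $\mathbf 1$ and $x$. Hence $M_1v'=v'$ and $|v'|^2\le|v|^2\le2D^3$. Writing the shift by $yv'$ as a change of density gives

$$\Xi_{jl}(y)=\mathbb E\Big[e^{y\langle v',\theta\rangle-y^2|v'|^2/2}\{1-s(\theta_j+yv_j)\}\{1-s(\theta_l+yv_l)\}\varphi_{jl}(\theta)\Big],$$

where $|\varphi_{jl}|\le1$ and $\varphi_{jl}$ does not involve coordinates $j,l$. Differentiating twice gives $|\Xi_{jl}''|\le CD^3$. Therefore $|\mathbb E\,\Xi(\sqrt\epsilon Z)-\Xi(0)|\le CD^5/T$, which is the first claim.

The Hessian of $\theta\mapsto\mathbb P(E\mid\theta)$ has norm at most $CD$. The matrix $M_i^{-1}-(I-\Pi)$ is positive semidefinite with trace at most $2/T$. At a cost of $CD/T$, we may thus assume $\theta\sim\mathrm N(0,I-\Pi)$.

The minimizer $u$ in $q(s)$ is negative, because $\mathbb E[Zs(Z)]>0$. So $h(z)=e^{uz}s(z)$ is bounded, and $\mathbb Eh(Z)=e^{-\alpha}$. Since $\sum_g\theta_g=0$,

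$$\mathbb P(E)\le\sum_{k=1}^D\mathbb E\prod_{g\ne k}s(\theta_g)=\sum_{k=1}^D\mathbb E\Big[e^{u\theta_k}\prod_{g\ne k}h(\theta_g)\Big].$$

For each $k$, let $\{j,l\}$ be one of the pairs $\{1,D\}$ and $\{2,D-1\}$ that avoids $k$. Bound $h(\theta_j)h(\theta_l)$ by $\|h\|_\infty^2$. The covariance matrix of the other $D-2$ coordinates is at most $I$, and its determinant is $(x_j-x_l)^2/(D|x|^2)\ge D^{-2}$. Their density is therefore at most $D$ times the standard normal density. Each summand is thus at most $D\|h\|_\infty^2e^{u^2/2}e^{-\alpha(D-3)}$. ∎

### S2. *Proof of Lemma 4.1*

The inequality behind this lemma is the tilted Gaussian correlation inequality of Courtade (2026, Corollary 2), which extends Royen (2014) and Nakamura and Tsuji (2025). For completeness, we prove the smooth case by a maximum principle. Following a Legendre transform along the heat flow is an idea of Cordero-Erausquin et al. (2025).

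Let $H:\mathbb R^m\to(0,1]$ be smooth, with $-LI\preceq\nabla^2\log H\preceq0$. Let $Y\sim\mathrm N(0,I_m)$, and define

$$W(\tau,y)=\log\mathbb EH(y+\sqrt\tau Y),$$

$$V_H(\tau,z)=\min_y\Big\{W(\tau,y)+\frac{|z-y|^2}{2\tau}\Big\}=\log\inf_u\mathbb E\big[e^{\langle u,Y\rangle}H(z+\sqrt\tau Y)\big].$$

The Cramér–Rao inequality and Prékopa's theorem give $-L(1+\tau L)^{-1}I\preceq\nabla^2W\preceq0$. The minimizer $y$ is therefore unique and smooth in $(\tau,z)$, and it solves $z=y+\tau\nabla W$. Differentiating gives

$$A:=-\nabla^2V_H=-\nabla^2W(I+\tau\nabla^2W)^{-1}\succeq0.$$

Since $\partial_\tau W=\frac12(\Delta W+|\nabla W|^2)$, we also get

$$\partial_\tau V_H=\tfrac12\Delta W=-\tfrac12\Gamma(A),\qquad\Gamma(A):=\operatorname{tr}\{A(I+\tau A)^{-1}\}.$$

By Jensen's inequality, $\mathbb E\log H(z+\sqrt\tau Y)\le V_H(\tau,z)\le W(\tau,z)$. So $V_H\to\log H$ as $\tau\to0$, and $|V_H-\log H|\le mL\tau/2$. On positive semidefinite matrices, $\Gamma$ is increasing and subadditive, because matrix inversion reverses order.

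We claim that $U=V_{H_1H_2}-V_{H_1}-V_{H_2}$ is nonnegative at $(1,0)$. Otherwise, for small $\epsilon>0$, the function $U+\epsilon(|z|^2/2+m\tau)$ attains a negative minimum over $(0,1]\times\mathbb R^m$. At that point, $\partial_\tau U\le-m\epsilon$ and $A_{H_1H_2}\preceq A_{H_1}+A_{H_2}+\epsilon I$. The second inequality implies $\partial_\tau U\ge-m\epsilon/2$, a contradiction.

By (C4), we can represent the cell type so that $s_g(\theta_g)^\rho\ge H_g(Y)$, where $H_g(y)=\Phi(a+\langle v_g,y\rangle)^\rho$ and $|v_g|\le b$. The claim and the monotonicity of $V$ in $\tau$ give

$$\log\int Nw_S^\rho\ge\sum_gV_{H_g}(1,0)=\sum_gV_{\Phi^\rho}(|v_g|^2,a)\ge|S|\,V_{\Phi^\rho}(b^2,a)=|S|\log q(s^\rho).$$

Take $\rho=1$ and $\rho=1/2$. ∎

### S3. *Proof of Lemma 4.2*

We start in one dimension. The use of differential operators to remove Gaussian components follows Liu and Moitra (2021).

**LEMMA S.1.** *Let $F=1+\sum_{j=1}^Jc_je^{h_j}$, with arbitrary real $c_j$ and real polynomials $h_j$ of degree at most two. Suppose that $|h_j'(0)|\ge\eta$ for all $j$, where $0<\eta\le1/2$. Then $|F|\ge\eta^C$ on $[-1/\eta,1/\eta]$, outside a set of length at most $\eta$. Here $C$ depends only on $J$.*

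*Proof.* Let $\|P\|$ be the largest absolute coefficient of a polynomial $P$, and put $k=2^J$. Define

$$\mathcal L_j=\frac{\partial-h_j'}{1+\|h_j'\|},\qquad\mathcal L=\mathcal L_J^{2^{J-1}}\cdots\mathcal L_2^2\mathcal L_1.$$

Each factor raises the degree of the polynomial multiplying $e^{h_j}$ by at most one, and $\mathcal L_j$ lowers it. Thus $\mathcal L$ annihilates every $e^{h_j}$, and $\mathcal LF=\mathcal L1=:P_*$ is a polynomial of degree below $k$. The coefficients of $\mathcal L$ are polynomials of degree below $k$ and bounded norm, so

$$|P_*(y)|\le C\eta^{-k}\max_{i<k}|F^{(i)}(y)|\qquad(|y|\le1/\eta).\tag{S2}$$

We next show that $\|\mathcal L_jP\|\ge\eta^C\|P\|$ when $\deg P<k$. Put $\tilde P(y)=P(\kappa y)$ and $\ell(y)=\kappa h_j'(\kappa y)$, with $\kappa=C/\eta$. By compactness, $\|\ell\tilde P\|\ge c\|\ell\|\|\tilde P\|$. For large $C$, this lower bound is at least twice $\|\tilde P'\|$. Undoing the scaling gives $\|P'-h_j'P\|\ge c\kappa^{-k}\|h_j'\|\|P\|$, which proves the assertion. In particular, $\|P_*\|\ge\eta^C$.

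Let $0<\zeta<1$. Factoring $P_*$ shows that $|P_*(y)|\ge(\eta\zeta/3)^k\|P_*\|$ whenever $|y|\le1/\eta$ and $y$ is at distance at least $\zeta$ from all complex roots. This excludes a set of length at most $2k\zeta$.

Each $F^{(i)}$ with $i<k$ has at most $C$ intervals of monotonicity. This follows from Rolle's theorem, by repeatedly dividing by one exponential and differentiating it away. On each such interval, for any $\epsilon>0$, the set where $|F^{(i)}|\le\epsilon$ and $|F^{(i+1)}|>\epsilon/\zeta$ has length at most $2\zeta$. So for fixed $\epsilon$, outside a set of length $C\zeta$, the bound $|F|\le\epsilon$ implies $\max_{i<k}|F^{(i)}|\le\epsilon\zeta^{-k}$. Take $\zeta=c\eta$. If $\epsilon$ is a large enough power of $\eta$, this contradicts (S2) and the lower bound on $|P_*(y)|$. ∎

*Proof of Lemma 4.2.* Put $m=|S|$. Since $\delta\le1/(2m)$, constants and powers of $m$ can be absorbed into powers of $\delta$. No constant below depends on $C_0$.

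Choose affine coordinates $z$ in which $N_i$ is standard normal. Let $\nu$ be the probability measure with density $e^{-U}\propto N_iw_S^\rho$. By (C3), $I\preceq\nabla^2U\preceq CmI$ and $|\nabla U(0)|\le Cm$. The identity $\mathbb E_\nu\langle z,\nabla U\rangle=m$ then gives $\mathbb E_\nu|z|^2\le Cm^2$. Hence, for some $L=Cm$, we have $\nu(|z|>L)\le1/8$. By the upper bound on $\nabla^2U$, we may also take $L$ to bound the conditional density of $\nu$ on every line.

For far $j$, write $N_j/N_i=e^{h_j}$ and $\nabla h_j=u_j+A_jz$. If $|u_j|$ and $\|A_j\|_{\rm op}$ are at most $y\le1/2$, Pinsker's inequality gives $\mathrm{TV}(N_i,N_j)\le y\sqrt m$. So one of them is at least $\delta/\sqrt m$. With positive probability, a uniformly random unit vector $v$ then satisfies

$$|\langle u_j,v\rangle|+|A_jv|\ge\delta':=\delta^C\quad\text{for all far }j.$$

Fix such a $v$. If $|A_jv|\le\delta'/(4L)$, then $|\partial_vh_j|\ge\delta'/2$ on $\{|z|\le L\}$. Otherwise, conditioning on lines parallel to $A_jv$ gives $\nu(|\partial_vh_j|\le\eta)\le8L^2\eta/\delta'$. Consequently, for some $\eta=\delta^C\le1/(4L)$, the set

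$$\mathcal G=\{|z|\le L,\ |\partial_vh_j(z)|\ge\eta\text{ for all far }j\}$$

has $\nu(\mathcal G)\ge3/4$.

Let $\bar c=\sum_{j\text{ near}}c_j$ and $F=1+\sum_{j\text{ far}}(c_j/\bar c)e^{h_j}$. Apply Lemma S.1 on each line parallel to $v$ that meets $\mathcal G$, with the origin at a point of $\mathcal G$. The exceptional set has conditional probability at most $L\eta\le1/4$. Hence $|F|\ge\delta^C$ on a subset of $\mathcal G$ with $\nu$-measure at least $1/2$.

For near $j$, apply (S1) to all one-dimensional projections. It shows that the mean and covariance of $N_j$ are within $C\delta^{C_0}$ of $0$ and $I$. For large $C_0$, it follows that $|N_j/N_i-1|\le CL^2\delta^{C_0}$ on $\{|z|\le L\}$. On the subset just found,

$$\Big|\sum_jc_jN_j\Big|\Big/N_i\ge|\bar c|\,|F|-CL^2\delta^{C_0}\ge2\delta^{C_0},$$

provided that $C_0$ is large enough. Integrating against $\nu$ finishes the proof. ∎

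### S4. *Proof of Lemma 4.3*

*Step 1: Different networks differ on $D$ genes.* We compare conditional variances, as in Misra, Vuffray and Lokhov (2020). Suppose that $\{g,h\}$ is an edge of one type but not of another. Let $A$ and $A'$ be the neighborhoods of $g$ in the two types. Let $v(\cdot)$ and $v'(\cdot)$ be the conditional variances of $\theta_g$ given a gene set. By (C2),

$$v(A')\ge v(\{g,h\}^c)\ge\frac{v(A)}{1-B^{-2}},\qquad v'(A)\ge v'(A').$$

So $v(A')/v'(A')$ or $v'(A)/v(A)$ is at least $(1-B^{-2})^{-1/2}$. The regression residual attaining the smaller variance involves at most $D$ genes, and its variances under the two types have at least this ratio. By (S1), the marginals on these genes have TV distance at least $c$. Choose one such *block* of genes for each pair of types with different networks.

*Step 2: Choice of scale.* List the distances $\mathrm{TV}(N_{i,S},N_{j,S})$ for all unions $S$ of at most $t$ blocks. Add the numbers $|\sum_{j\in\mathcal I}c_j|$ for all index sets $\mathcal I$. The list has at most $C$ entries.

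Take $\delta_0=c/D$ with $c$ small, and take $C_1\ge C_0$ so large that $2K\delta_0^{C_1}<\delta_0$. One of the first $C+1$ intervals $(\delta_0^{C_1^{l+1}},\delta_0^{C_1^l})$, $l\ge0$, contains no entry. We obtain $\delta\in[d^{-C},\delta_0]$ such that every entry is either *small* (at most $\delta^{C_1}$) or *large* (at least $\delta$).

A sum of $2K$ small numbers is less than $\delta$. Having small distance on $S$ is therefore an equivalence relation $\sim_S$. It refines $\sim_A$ for each block $A\subseteq S$.

*Step 3: Halving.* Call a class of the common refinement of all block relations a *profile*. Call a profile *active* if the absolute value of its total weight is large. By Step 1, types in one profile share a network. A network present in only one model thus gives an active profile. Since $\sum_jc_j=0$, there are at least two active profiles.

Given several active profiles, choose a block that splits them and keep a smallest class. Repeating this isolates one of $l$ active profiles with at most $\lfloor\log_2l\rfloor$ blocks; compare Wigderson and Yehudayoff (2016).

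Suppose that at most $r$ blocks isolate some active profile from the other active profiles, and let $S$ be their union. The types that agree with this profile on these blocks form one active profile and some inactive ones, so their total weight is large. They also form a union of $\sim_S$ classes. One of these classes has large weight, which gives (i).

*Step 4: The remaining case.* If no such isolation exists, there are at least $2^{r+1}\ge2K$ active profiles. Hence $K=2^r$ and $t=r+1$, and there are $2^t$ profiles, each consisting of one type.

Call a class of the common refinement of $l$ blocks an *atom* of those blocks. For $l\le t$, every such atom has at least $2^{t-l}$ members, since otherwise halving would isolate a type with $r$ blocks. In particular, each block has two classes.

We construct $l$ blocks with $2^l$ atoms, for $l=1,\dots,t$. Any block will do for $l=1$. Given $l<t$ such blocks, their atoms have size $2^{t-l}$ and are indexed by $\{0,1\}^l$. Choose a new block that splits one atom $\mathcal C$, and let $\mathcal C'$ be an adjacent atom in the cube. Then $\mathcal C\cup\mathcal C'$ is an atom of $l-1$ blocks. The new block divides it into two parts, each of size at least $2^{t-l}$ and hence exactly $2^{t-l}$. If $\mathcal C'$ were not split, these parts would be $\mathcal C'$ and $\mathcal C$, a contradiction. Since the cube is connected, the new block splits every atom.

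At $l=t$, all types are pairwise far on the union $S$ of the blocks. As $|c_j|\ge1/B\ge\delta$, this gives (ii). ∎

### S5. *Proof of Lemma 4.4*

We use the complex zeros of $\Phi$. They are nonreal and simple, and there are infinitely many. As $|\zeta|\to\infty$, they satisfy

$$\operatorname{Re}\zeta\sim|\zeta|/\sqrt2,\qquad\operatorname{Re}(\zeta^2)=-2\log|\zeta|+O(1);\tag{S3}$$

see Fettis, Caslin and Cramer (1973). At such zeros, for real $u$ and $\kappa$,

$$|e^{u\zeta-\kappa\zeta^2/2}|\asymp e^{u\operatorname{Re}\zeta}|\zeta|^\kappa.$$

In a finite normal mixture, the term with the lexicographically largest $(u,\kappa)$ therefore dominates. So the mixture is nonzero at all sufficiently large zeros of $\Phi$. The same holds after any real affine change of variable.

Drop the index $g$. Put $\Delta=fs-f's'$, where $s$ and $s'$ now denote the two detection curves, and let

$$\mathcal E=\int_0^1\Big(\int_0^y\Delta\Big)^2dy.$$

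Allowing zero mixture weights, the univariate parameters range over a compact semialgebraic set, near which $\mathcal E$ is real analytic. It suffices to show that $|\lambda-\lambda'|^2\le C\mathcal E$.

Suppose not. Then the semianalytic set $\{\mathcal E<\epsilon|\lambda-\lambda'|^2\}$, with $\epsilon$ as an extra coordinate, has a limit point with $\epsilon=0$. The curve selection lemma (Łojasiewicz (1965)) states that a limit point of a semianalytic set can be reached by an analytic arc inside the set. Along such an arc, with parameter $\tau\downarrow0$, there is an integer $k\ge0$ with

$$|\lambda-\lambda'|\asymp\tau^k,\qquad\mathcal E=o(\tau^{2k}).$$

The Taylor coefficients of $\Delta$ in $\tau$ are entire functions of its argument. Those of order at most $k$ must vanish on $[0,1]$, and hence everywhere. Thus $\Delta=O(\tau^{k+1})$ uniformly on compact subsets of $\mathbb C$.

Take a large zero $\zeta$ of $\Phi$. Define $z_\tau$ by $-\lambda_0-\lambda_1z_\tau=\zeta$, and put $\zeta_\tau=-\lambda_0'-\lambda_1'z_\tau$. Then $\Delta(z_\tau)=-f'(z_\tau)\Phi(\zeta_\tau)$. At $\tau=0$, the mixture $f'$ does not vanish at $z_0$, by the first paragraph. Therefore

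$$\Phi(\zeta_\tau)=O(\tau^{k+1}).\tag{S4}$$

At $\tau=0$, the real affine map $\zeta\mapsto\zeta_0=c_0+c_1\zeta$, with $c_1>0$, thus sends all large zeros to zeros. Substituting into (S3) forces $c_0=0$ and then $c_1=1$. Hence $\lambda=\lambda'$ at $\tau=0$, and $k\ge1$.

Since $z_0$ is nonreal, the difference

$$\zeta_\tau-\zeta=(\lambda_0-\lambda_0')+(\lambda_1-\lambda_1')z_\tau$$

has exact order $\tau^k$. As $\zeta$ is a simple zero, so does $\Phi(\zeta_\tau)$. This contradicts (S4). ∎
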